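# Overestimating the Number of Inliers: Rate Optimality of the Least Sum of Logarithms under Spherical Unimodal Noise in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least sum of logarithms (LSL) for matching two noisy sets of feature-vectors, both of which may contain outliers. We let it return more pairs than there are inliers, and ask whether its output still contains the true matching. For the least sum of squares (LSS), no separation between the features guarantees this. For LSL with isotropic Gaussian noise in high dimension $d$, the sharp threshold on the signal-to-noise ratio is $\sqrt{2d}$. Our main result concerns i.i.d. noise with an arbitrary spherically symmetric unimodal density. We show that LSL with the largest possible number of pairs is minimax optimal for this task, up to factors in the separation and in the risk that depend only on $d$. For fixed $d$, tails of order $t^{-\nu}$ and at least half of the points inliers, we determine the minimax separation rate. It has transitions at $d=\nu$ and $d=2\nu$, and LSS misses it by a power of the sample size even without outliers.

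*Key Words:* Vector Matching, Separation Rate, Outliers, Heavy Tails, Adaptation

*Mathematics Subject Classification 2020:* 62H99, 62C20, 62G35

## 1 Introduction

The minimax theory of feature matching asks how far apart $n$ vectors in $\mathbb R^d$ must be for two noisy copies of them to be matched correctly. For Gaussian noise, Collier and Dalalyan [1] found the rate $(d\log n)^{1/4}\vee(\log n)^{1/2}$. Later work allowed outliers in one set [4], outliers in both sets [7], and an unknown scaling and shift [2]. Galstyan and Minasyan [3] proved that, with outliers in both sets, the Least Sum of Logarithms (LSL) attains the same rate as the Least Sum of Squares (LSS). Both [3] and [7] first assume that the number $k$ of requested pairs is at most the number $k^*$ of inliers, and then estimate $k^*$.

We ask what happens when $k>k^*$. Can one simply match as many points as possible and count on finding all true pairs in the output? For LSS the answer is negative, since one outlier in each set can break a true pair however large the separation is. For LSL it is positive, and Theorem 1 gives the threshold in the model of [3].

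The choice $k=n$ requires no information on the noise, and it turns out to be optimal far beyond the Gaussian case. Suppose that the noise is i.i.d., spherically symmetric and unimodal, with no moment assumption. Without outliers, LSL competes on every configuration with an oracle that knows both the features and the noise law (Theorem 2). With any number of outliers, it competes with the minimax procedure that knows $k^*$ and the noise law (Theorem 3). The constants depend only on $d$. For fixed $d$, polynomial tails and at least half of the points inliers, Theorem 4 gives the rates. For example, Student noise with four degrees of freedom in the plane requires separation $n^{1/6}$, and this remains so with up to $n^{2/3}$ outliers. LSS requires at least $n^{1/4}$. So does any method that must also identify the outliers, once both sets contain one.

The closest work on non-Gaussian noise is that of Schwengber and Oliveira [8], who treat randomly placed features without outliers under the Hamming loss. In fixed dimension, they obtain the minimax rate for regular noise densities with a finite $d$-th moment, and the optimality of LSS for sub-Gaussian noise. They also raise the question of what estimators that ignore the noise law can guarantee. We are not aware of earlier minimax separation rates for heavy-tailed noise in this problem. Two of our tools have precedents. Lemma 1 is a form of the quasistability property of concave-cost matchings, due to Holroyd, Janson and Wästlund [5]. Lower bounds based on transpositions appear in [6, 8].

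## 2 Problem formulation and notations

We observe
$$X_i=\theta_i+\xi_i,\qquad X^\#_j=\theta^\#_j+\xi^\#_j,\qquad i\in[n],\ j\in[m],$$
in $\mathbb R^d$, where $n\le m$, $m\ge2$ and the noise vectors are independent. A *matching* is an injective map from a subset of $[n]$ to $[m]$, viewed as a set of pairs, and $\mathcal P_k$ is the set of matchings with $k$ pairs. An unknown $\pi^*\in\mathcal P_{k^*}$, with $k^*\ge1$ and domain $S^*$, satisfies $\theta_i=\theta^\#_j$ for $(i,j)\in\pi^*$. The common features are the *inliers* and the others are *outliers*. We put $q=m-k^*$, so there are at most $2q$ outliers. We write $\boldsymbol\theta$ for the configuration formed by both sequences of features, and assume that its separation
$$\Delta(\boldsymbol\theta)=\min_{(i,j)\notin\pi^*}\|\theta_i-\theta_j^\#\|$$
is positive. The LSL estimator is
$$\widehat\pi_k^{\rm LSL}\in\arg\min_{\pi\in\mathcal P_k}\sum_{(i,j)\in\pi}\log\|X_i-X_j^\#\|^2,$$
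and $\widehat\pi_k^{\rm LSS}$ is defined in the same way without the logarithm. The risk of an estimator is
$$\mathcal R(\widehat\pi,\boldsymbol\theta)=\mathbf P_{\boldsymbol\theta}(\pi^*\not\subset\widehat\pi).$$
For $k^*=n$, this is the usual probability that $\widehat\pi\ne\pi^*$.

We consider two assumptions on the noise.

**(G)** $\xi_i\sim\mathcal N(0,\sigma^2\mathbf I_d)$ and $\xi_j^\#\sim\mathcal N(0,\sigma^{\#2}\mathbf I_d)$. In this case we put $\sigma_0^2=\sigma^2+\sigma^{\#2}$ and $\bar\kappa_{\rm all}=\Delta/\sigma_0$.

**(U)** All noise vectors have the same density $f$, and $f(x)$ is a non-increasing function of $\|x\|$.

Assumption (U) covers Student laws and, more generally, Gaussian noise whose magnitudes are drawn independently from any law on $(0,\infty)$. Slicing $f$ into its level sets gives Khintchine's representation $\xi=RU$, where $R>0$ is independent of $U$ and $U$ is uniform on the unit ball. We put $T(t)=\mathbf P(R\ge t)$. The ball with center $x$ and radius $r$ is $B(x,r)$, and $u_r$ is the reciprocal of its volume.

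For given $f,n,m,k^*$, define
$$\mathcal R^{\rm LSL}(\kappa)=\sup_{\Delta(\boldsymbol\theta)\ge\kappa}\mathcal R(\widehat\pi_n^{\rm LSL},\boldsymbol\theta),\qquad
\mathcal R^*(\kappa)=\inf_{\widehat\pi}\sup_{\Delta(\boldsymbol\theta)\ge\kappa}\mathcal R(\widehat\pi,\boldsymbol\theta).$$
The estimators in the infimum may be randomized and may depend on $f$, $k^*$ and $\kappa$. The *oracle risk* $\mathcal R^{\rm or}(\boldsymbol\theta)$ is the smallest possible risk averaged over the $n!\,m!$ reorderings of the two sequences in $\boldsymbol\theta$. Thus the oracle knows everything except the order of the observations, and $\mathcal R^{\rm or}(\boldsymbol\theta)\le\mathcal R^*(\kappa)$ whenever $\Delta(\boldsymbol\theta)\ge\kappa$.

Unless stated otherwise, we number the features in the proofs so that $\pi^*(i)=i$ for $i\in[k^*]$. We often use that independent events satisfy
$$\mathbf P\Big(\bigcup_j A_j\Big)\ge\frac12\Big(1\wedge\sum_j\mathbf P(A_j)\Big).\tag{1}$$

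## 3 Quality of LSL for $k\ge k^*$ under Gaussian noise

We begin with the model of [3].

**Theorem 1** *Assume (G).*

*(a) Let $\alpha\in(0,1)$ and $t=1+\sqrt{2\log(2nm/\alpha)}$. If $\bar\kappa_{\rm all}\ge\sqrt{2d}+18t$, then*
$$\mathbf P\big(\pi^*\subset\widehat\pi_k^{\rm LSL}\text{ for all }k^*\le k\le n\big)\ge1-\alpha.$$

*(b) Fix $x\in(0,2)$, and let $d\to\infty$ with $\log m=o(d)$ and $k^*<k\le n$. There are configurations with $\bar\kappa_{\rm all}=\sqrt{xd}$ for which $\mathbf P(\pi^*\subset\widehat\pi_k^{\rm LSL})\to0$.*

*(c) If $k^*<k\le n$, then $\sup_{\Delta(\boldsymbol\theta)\ge\kappa}\mathcal R(\widehat\pi_k^{\rm LSS},\boldsymbol\theta)=1$ for every $\kappa$. This also holds under (U).*

**Proof.** Put $g(a)=\sqrt{d+a^2}$, $\kappa_{ij}=\|\theta_i-\theta_j^\#\|/\sigma_0$ and $D_{ij}=\|X_i-X_j^\#\|/\sigma_0$. The variable $D_{ij}$ is a 1-Lipschitz function of a standard Gaussian vector. Its variance is at most 1 and $\mathbf E D_{ij}^2=g(\kappa_{ij})^2$, so $|\mathbf E D_{ij}-g(\kappa_{ij})|\le1$. By Gaussian concentration, with probability at least $1-\alpha$,
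$$|D_{ij}-g(\kappa_{ij})|\le t\quad\text{for all }i,j.\tag{2}$$
We also have the identity
$$g(a)^2g(b)^2-g(0)^2g(a+b)^2=ab(ab-2d).\tag{3}$$

(a) Let $a,b\ge\sqrt{2d}+18t$. Then $g(0)g(a+b)\le g(a)g(b)\le3ab/2$ and $ab-2d\ge18t(a\vee b)$. Hence (3) gives
$$g(a)g(b)-g(0)g(a+b)\ge(ab-2d)/3\ge3t(a+b).$$
Moreover,
$$g(a)+g(b)+g(0)+g(a+b)\le\big(\sqrt{3/2}+\sqrt{1/8}+\sqrt{9/8}\big)(a+b)<3(a+b).$$
It follows that
$$(g(a)-t)(g(b)-t)>(g(0)+t)(g(a+b)+t).\tag{4}$$

Assume (2), and let $\pi\in\mathcal P_k$, $k\ge k^*$, omit a true pair $(i,i)$. If $\pi$ contains pairs $(i,j)$ and $(h,i)$, take $a=\kappa_{ij}$ and $b=\kappa_{hi}$. Since $\kappa_{hj}\le a+b$, inequality (4) yields $D_{ij}D_{hi}>D_{ii}D_{hj}$, so $\pi$ is not optimal.

In the remaining cases we use that, by (2), every true pair is shorter than every false one. If $\pi$ uses exactly one of $X_i,X_i^\#$, replace the pair containing it by $(i,i)$. If it uses neither, it contains a false pair because $k\ge k^*$, and we replace that pair by $(i,i)$. In both cases the cost decreases.

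(b) Place the inliers at $0,2se_1,3se_1,\dots$, the outliers of the first set at $-se_1$, and those of the second set at $se_1$. Then $\Delta=s$. A matching with $k>k^*$ pairs that contains $\pi^*$ must match two outliers with each other. Exchange partners between this pair and the inlier at $0$. Take $s=\sigma_0\sqrt{xd}$, and let $\alpha\to0$ so slowly that $t=o(\sqrt d)$. On the event (2), the product of the two normalized lengths changes from $d(\sqrt{1+4x}+o(1))$ to $d(1+x+o(1))$. This is a decrease because $0<x<2$.

(c) Use the same configuration with $s\to\infty$. The exchange replaces the cost $4s^2+O_{\mathbf P}(s)$ by $2s^2+O_{\mathbf P}(s)$. □

For $d=O(\log m)$ and fixed $\alpha$, part (a) requires a separation of order $\sqrt{\log m}$, as in the case $k\le k^*$.

## 4 Adaptation to the noise distribution

From now on we assume (U) and take $k=n$. For an inlier $i$, let $\delta_i$ be the distance from $\theta_i$ to the nearest outlier feature of either set, with $\delta_i=\infty$ if there is none.

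**Theorem 2** *Under (U), every configuration $\boldsymbol\theta$ satisfies*
$$\mathcal R(\widehat\pi_n^{\rm LSL},15\,\boldsymbol\theta)\le4\cdot15^{d+1}\,\mathcal R^{\rm or}(\boldsymbol\theta)+4\sum_{i\in S^*}T(2\delta_i).$$
*The last sum vanishes when there are no outliers.*

Let $V$ index the features, with each inlier counted once. We write $z_v$ for the position of $v\in V$, and $r_{iv}=\|z_i-z_v\|$. If $i$ is an inlier and $v\ne i$, then $r_{iv}\ge\Delta$. Put $\ell_i=\|X_i-X_i^\#\|$ for an inlier and $\ell_v=\infty$ for an outlier. The first lemma attributes every failure of LSL to two features.

**Lemma 1** *Suppose that the observations are distinct and $\pi^*\not\subset\widehat\pi_n^{\rm LSL}$. Then there are an inlier $i$, a feature $v\ne i$, an observation $P$ of $i$ and an observation $P'$ of $v$ such that*
$$\|P-P'\|\le(1+\sqrt2)(\ell_i\wedge\ell_v).$$

**Proof.** Among the inliers whose pair is missing from $\widehat\pi=\widehat\pi_n^{\rm LSL}$, choose $i$ with the smallest $\ell=\ell_i$. Any partner of $X_i$ or $X_i^\#$ under $\widehat\pi$ belongs to an outlier or to another such inlier. It therefore belongs to a feature $v\ne i$ with $\ell_v\ge\ell$.

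Put $j=\widehat\pi(i)$ and $a=\|X_i-X_j^\#\|$. If $X_i^\#$ is unmatched, optimality gives $a\le\ell$. Otherwise, let $\widehat\pi(h)=i$ and $b=\|X_h-X_i^\#\|$. By optimality and the triangle inequality,
$$ab\le\ell\,\|X_h-X_j^\#\|\le\ell(a+b+\ell).$$
Thus $(a-\ell)(b-\ell)\le2\ell^2$, and so $a\wedge b\le(1+\sqrt2)\ell$. □

The second lemma is our main tool for lower bounds. Write $Y_j=X_j^\#$, and allow the outlier features of the second set to be random. Suppose that $Y_j$ is a function of a random element $Z_j$, and that $Z_1,\dots,Z_m$ and $(X_1,\dots,X_n)$ are independent. An event $E$ determined by $(Z_i,Z_j)$ is called *reversible* if
$$\mathbf P\big(E,\ (Y_i,Y_j)\in A\big)\le2\,\mathbf P\big((Y_j,Y_i)\in A\big)\quad\text{for all Borel sets }A.\tag{5}$$

**Lemma 2** *For $i\le k^*$ and $i<j\le m$, let $E_{ij}$ be a reversible event, possibly empty. If both sequences are reordered uniformly at random, every estimator fails to contain the true matching with probability at least $\frac13\mathbf P(\bigcup E_{ij})$. The same holds with the roles of the two sequences exchanged.*

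**Proof.** Translate the output of the estimator back to the original numbering. For a permutation $\tau$ of $[m]$, let $\phi_\tau(\mathbf y)$ be the probability that this output contains $\tau\circ\pi^*$, given $\mathbf Y=\mathbf y$. The failure probability is $p=1-\mathbf E\phi_{\rm id}(\mathbf Y)$. Since the reordering is uniform, $\phi_{\rm id}(y_{\tau(1)},\dots,y_{\tau(m)})=\phi_\tau(\mathbf y)$. For the transposition $\tau=(i\,j)$, independence and (5) therefore give
$$\mathbf E[\mathbf 1_{E_{ij}}\phi_{\rm id}(\mathbf Y)]\le2\,\mathbf E\phi_{(i\,j)}(\mathbf Y).$$
The maps $\pi^*$ and $(i\,j)\circ\pi^*$ are all distinct and have the same domain, so a matching contains at most one of them. Hence $\sum\mathbf E\phi_{(i\,j)}(\mathbf Y)\le p$, and
$$\mathbf P\Big(\bigcup E_{ij}\Big)\le\mathbf E[1-\phi_{\rm id}(\mathbf Y)]+\sum\mathbf E[\mathbf 1_{E_{ij}}\phi_{\rm id}(\mathbf Y)]\le3p.$$
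The argument does not use $n\le m$, so it applies to either sequence. □

Two kinds of reversible events will be used. Write the observations of one sequence as $Y_v=z_v+R_vU_v$. For an inlier $i$ and another feature $v$ of this sequence, put
$$\begin{aligned}
J_{iv}&=\{R_i\wedge R_v\ge2r_{iv},\ \|U_i\|\vee\|U_v\|\le1/2\},\\
H_{iv}&=\{R_i\le2r_{iv},\ R_v\ge3r_{iv},\ Y_v\in B(z_i,R_i)\}.
\end{aligned}$$
In the first event both noise radii are large. In the second, one observation moves far and lands next to the other.

**Lemma 3** *The events $J_{iv}$ and $H_{iv}$ satisfy (5) with 1 in place of 2. In particular, $H_{iv}\cup H_{vi}$ is reversible when $v$ is an inlier.*

**Proof.** Let $s,t\ge2r_{iv}$. Given $(R_i,R_v)=(s,t)$, the law of $(Y_i,Y_v)$ restricted to $J_{iv}$ has density $u_su_t$ on
$$B(z_i,s/2)\times B(z_v,t/2)\subset B(z_v,s)\times B(z_i,t).$$
Given $(R_i,R_v)=(t,s)$, the pair $(Y_v,Y_i)$ has the same density on the larger set. The radii are exchangeable, so the first claim follows.

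For radii as in $H_{iv}$, we have $B(z_i,R_i)\subset B(z_v,R_v)$. Given these radii, the law of $(Y_i,Y_v)$ restricted to $H_{iv}$ has constant density on $B(z_i,R_i)^2$. It is thus invariant under exchanging the two points. □

**Proof of Theorem 2.** For an i.i.d. family $(R_v,U_v)_{v\in V}$, consider three events.

- $\Omega_1$: two distinct inliers $i,v$ satisfy $R_i\wedge R_v\ge2r_{iv}$.
- $\Omega_2$: an inlier $i$ and a feature $v\ne i$ satisfy $R_i\le2r_{iv}$, $R_v\ge3r_{iv}$ and $z_v+R_vU_v/15\in B(z_i,R_i)$.
- $\Omega_3$: an inlier $i$ satisfies $R_i\ge2\delta_i$.

We first show that
$$\mathcal R(\widehat\pi_n^{\rm LSL},15\,\boldsymbol\theta)\le4\,\mathbf P(\Omega_1\cup\Omega_2\cup\Omega_3).\tag{6}$$
Generate the data from $15\,\boldsymbol\theta$. Each inlier has two pairs $(R,U)$, and we keep one of them by an independent fair coin. Together with the pairs of the outliers, the kept pairs form an i.i.d. family indexed by $V$. Let $\bar R_i$ be the larger of the two radii of an inlier $i$.

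Suppose that LSL fails, and take $i,v,P$ and $P'=15z_v+R'U'$ from Lemma 1. Since $\ell_i\le2\bar R_i$,
$$\|P'-15z_i\|\le(3+2\sqrt2)\bar R_i\le6\bar R_i.$$
If $\bar R_i\le2r_{iv}$, then $R'\ge15r_{iv}-6\bar R_i\ge3r_{iv}$. In this case $\Omega_2$ occurs when we keep the larger radius of $i$ and the pair $(R',U')$. If $v$ is an inlier with $\bar R_v\le2r_{iv}$, the same argument applies with $i$ and $v$ exchanged. In the remaining case, keeping the larger radii produces $\Omega_1$ if $v$ is an inlier, and $\Omega_3$ if it is an outlier. At most two coins are involved, which proves (6).

Clearly $\mathbf P(\Omega_3)\le\sum_iT(2\delta_i)$. Conditioning on the radii and applying Lemmas 2 and 3, we get
$$\mathbf P(\Omega_1)\le4^d\,\mathbf P\Big(\bigcup_{i<v\le k^*}J_{iv}\Big)\le3\cdot4^d\,\mathcal R^{\rm or}(\boldsymbol\theta).$$

It remains to bound $\mathbf P(\Omega_2)$. Let $\Omega_2^\#$ be defined like $\Omega_2$, with $v$ restricted to the features of the second sequence. Condition on all radii. Let $G_v$ be the union of the balls $B(z_i,R_i)$ over the inliers $i\ne v$ with $R_i\le2r_{iv}$ and $R_v\ge3r_{iv}$. Then $G_v\subset B(z_v,R_v)$. The events
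$$\bigcup_iH_{iv}=\{z_v+R_vU_v\in G_v\}$$
are conditionally independent, with probabilities $p_v=u_{R_v}\operatorname{vol}(G_v)$. The vector $z_v+R_vU_v/15$ has density at most $15^du_{R_v}$. So the conditional probability of $\Omega_2^\#$ is at most $15^d(1\wedge\sum_vp_v)$. By (1) and Lemmas 2 and 3,
$$\mathbf P(\Omega_2^\#)\le2\cdot15^d\,\mathbf P\Big(\bigcup_{i,v}H_{iv}\Big)\le6\cdot15^d\,\mathcal R^{\rm or}(\boldsymbol\theta).$$
The same bound holds for the first sequence. Since $3\cdot4^d+12\cdot15^d\le15^{d+1}$, the theorem follows from (6). □

## 5 Minimax optimality in the presence of outliers

We now show that the last term in Theorem 2 is unavoidable in the worst case. The reason is that an outlier with an unknown position can imitate an inlier with large noise.

**Theorem 3** *For every $d$ there is a constant $C_d$ such that, for every density $f$ satisfying (U), all $1\le k^*\le n\le m$ and all $\kappa>0$,*
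$$\mathcal R^{\rm LSL}(C_d\,\kappa)\le C_d\,\mathcal R^*(\kappa).$$

The dependence on $d$ cannot be removed. Indeed, take Gaussian noise, $n=m=2$ and $k^*=1$. Then $\widehat\pi_2^{\rm LSL}$ needs a separation of order $\sqrt d$ by Theorem 1(b), whereas order $d^{1/4}$ suffices for $\widehat\pi_1^{\rm LSL}$ at any fixed error level [3, Theorem 1].

The periodic set $F=\{y\in\mathbb R^d:\operatorname{dist}(y_1,12\mathbb Z)\ge3\}$ has density $1/2$. We can therefore fix $r_0=r_0(d)\ge24\sqrt d$ such that every ball of radius at least $r_0/2$ has at least a third of its volume in $F$. Define
$$\Psi(\kappa)=\mathbf E\Big[\big(k^*\wedge q(R/\kappa)^d\big)\mathbf 1(R\ge r_0\kappa)\Big].$$
In this section, $c_d$ denotes positive constants depending only on $d$.

**Lemma 4** *Under (U), $\mathcal R^*(\kappa)\ge c_d\,(1\wedge\Psi(\kappa))$.*

**Proof.** We may assume that $q\ge1$ and, after rescaling, that $\kappa=1$. If $T(2)\ge1/2$, place an outlier $v$ of the second set at distance 1 from an inlier $i$, and spread the other features far apart. Then $\mathbf P(J_{iv})\ge4^{-d-1}$, and Lemmas 2 and 3 give the claim. So we assume $T(2)<1/2$, which implies $\mathbf P(\|\xi\|\le2)\ge1/2$.

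Put $q'=q\wedge k^*$, $L=\lfloor(k^*/q')^{1/d}\rfloor$ and $D=r_0L$. A *cell* is a cube of side 12 centered at a point of $12\mathbb Z^d$. Choose $q'$ disjoint cubes, each made of $L^d$ cells. Their diameter is at most $D/2$. Place the features of the first set at distinct points of $12\mathbb Z^d$, with an inlier in each of the chosen cells. Assign one outlier of the second set to each cube, and place the remaining outliers of that set at $6e_1$.

The outlier assigned to a cube $Q$ with center $x_Q$ is generated as follows, independently for different cubes. Draw $\rho\ge D$ from a law specified below, and then draw $W$ uniformly from $B(x_Q,3\rho)$. The feature is $W$ on the event $A=\{\operatorname{dist}(W,12\mathbb Z^d)\ge1\}$, and $6e_1$ otherwise. Thus $\Delta\ge1$ always holds.

Let $Y$ be the observation of this outlier. Given $\rho$, its law restricted to $A$ has a density $h_\rho$ with
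$$h_\rho\le u_{3\rho}\ \text{ everywhere},\qquad h_\rho\ge u_{3\rho}/2\ \text{ on }B(x_Q,2\rho)\cap F.\tag{7}$$
Indeed, if $y\in B(x_Q,2\rho)\cap F$ and $\|\xi\|\le2$, then $y-\xi$ is a possible value of $W$ for which $A$ holds. We use two choices of $\rho$. In both, $i$ ranges over the inliers in $Q$, and $Y_i=\theta_i+R_iU_i$.

*Moderate radii.* Take $\rho=D$ and
$$E_i=A\cap\{Y\in Q,\ \ r_0\vee\|Y-\theta_i\|\le R_i\le D,\ \ Y_i\in F\}.$$
On $E_i$, we have $Y_i\in B(x_Q,2D)\cap F$ and $Y\in B(\theta_i,R_i)$. Given $R_i=s$, the density of $(Y_i,Y)$ restricted to $E_i$ is at most $u_su_{3D}$. Where it is positive, the density of $(Y,Y_i)$ is at least $u_su_{3D}/2$ by (7). So $E_i$ is reversible.

By (7), $\mathbf P(A,\,Y\in Q)\ge(12L)^du_{3D}/4\ge c_d$. For $y\in Q$ and $r_0\le s\le D$, the point $y$ lies in a subcube of $Q$ made of $\lceil s/r_0\rceil^d$ cells, and this subcube has diameter at most $s$. Hence $B(y,s)$ contains at least $(s/r_0)^d$ inliers of $Q$. Given $A$ and $Y=y$, the events $E_i$ are independent, and their probabilities sum to at least $a_1/3$, where
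$$a_1=\mathbf E\big[(R/r_0)^d\,\mathbf 1(r_0\le R\le D)\big].$$
Apply (1) within each cube and then across the cubes. Lemma 2 gives $\mathcal R^*(1)\ge c_d(1\wedge q'a_1)$.

*Large radii.* Put $a_2=L^dT(D)$. We claim that $\mathcal R^*(1)\ge c_d(1\wedge q'a_2)$, and we may assume $a_2>0$. Let $\rho$ have the law of $R$ given $R\ge D$, and put
$$E_i=A\cap\{\|Y-x_Q\|\le\rho/2,\ \ R_i\ge D,\ \ Y_i\in F\}.$$
On $E_i$, we have $Y_i\in B(x_Q,2R_i)\cap F$ and $Y\in B(\theta_i,\rho)$. Given $(R_i,\rho)=(s,t)$, the density of $(Y_i,Y)$ restricted to $E_i$ is at most $u_su_{3t}=u_{3s}u_t$. Where it is positive, the density of $(Y,Y_i)$ given $(R_i,\rho)=(t,s)$ is at least $u_{3s}u_t/2$. The law of $(R_i,\rho)$ restricted to $\{R_i\ge D\}$ is symmetric, so $E_i$ is reversible.

By (7) and the choice of $r_0$, the event $A\cap\{\|Y-x_Q\|\le\rho/2\}$ has probability at least $c_d$. Given this event, the $E_i$ are independent, and their probabilities sum to at least $a_2/3$. The claim follows as before.

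Finally, $q'L^d\ge2^{-d}k^*$, and $k^*\wedge q'R^d=k^*\wedge qR^d$ for $R\ge1$. Therefore $q'(a_1+a_2)\ge c_d\Psi(1)$, which completes the proof. □

**Proof of Theorem 3.** Write a configuration with separation at least $15r_0\kappa$ as $15\,\boldsymbol\theta$, so that $\Delta(\boldsymbol\theta)\ge r_0\kappa$. Comparing volumes, we see that
$$\text{a ball of radius }t\ge r_0\kappa\text{ contains at most }\Big(\frac{3t}{r_0\kappa}\Big)^d\le\Big(\frac t\kappa\Big)^d\text{ inliers of }\boldsymbol\theta.\tag{8}$$
There are at most $2q$ outliers, and every $\delta_i$ is at least $r_0\kappa$. Hence
$$\sum_{i\in S^*}T(2\delta_i)=\mathbf E\,\#\{i:\delta_i\le R/2\}\le2\Psi(\kappa).\tag{9}$$
Theorem 2 now yields
$$\mathcal R^{\rm LSL}(15r_0\kappa)\le1\wedge\big(4\cdot15^{d+1}\mathcal R^*(\kappa)+8\Psi(\kappa)\big).$$
The result follows from Lemma 4, since $\mathcal R^{\rm LSL}$ is non-increasing. □

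## 6 Separation rates for heavy-tailed noise

In this section $d$ and $f$ are fixed, and the constants in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on them. We assume that, for some $\nu>0$,
$$\mathbf P(\|\xi\|\ge t)\asymp t^{-\nu}\qquad\text{for }t\ge1.\tag{10}$$
This holds for the Student law with $\nu$ degrees of freedom. Define $\lambda_{\rm in}$ and $\lambda_{\rm out}$ by the following table, with $\lambda_{\rm out}=0$ when $q=0$.

| Regime | $\lambda_{\rm in}$ | $\lambda_{\rm out}$ |
|---|---|---|
| $d<\nu$ | $n^{1/(\nu+d)}$ | $q^{1/\nu}$ |
| $d=\nu$ | $(n\log n)^{1/(2\nu)}$ | $(q\log(en/q))^{1/\nu}$ |
| $\nu<d<2\nu$ | $n^{1/(2\nu)}$ | $n^{1/\nu}(q/n)^{1/d}$ |
| $d=2\nu$ | $(n\log n)^{1/(2\nu)}$ | $n^{1/\nu}(q/n)^{1/d}$ |
| $d>2\nu$ | $n^{1/\nu-1/d}$ | $n^{1/\nu}(q/n)^{1/d}$ |

**Theorem 4** *Assume (U) and (10), and let $n\to\infty$ with $m\le2k^*$. For any positive sequence $\kappa_n$,*
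$$\mathcal R^*(\kappa_n)\to0\iff\mathcal R^{\rm LSL}(\kappa_n)\to0\iff\frac{\kappa_n}{\lambda_{\rm in}\vee\lambda_{\rm out}}\to\infty.$$

**Proof.** Since $\mathbf P(\|\xi\|\ge t)\le T(t)\le2\,\mathbf P(\|\xi\|\ge t/2)$, we have $T(t)\asymp t^{-\nu}$ for $t\ge2$. For a sufficiently large constant $b$, it follows that $\mathbf P(t\le R<bt)\asymp t^{-\nu}$. Summing over geometric intervals gives, for $r$ above a constant $\kappa_0$,
$$\mathbf E[R^{-d}\mathbf 1(R\ge r)]\asymp r^{-\nu-d}.\tag{11}$$
In the same way, $\mathbf E[R^d\mathbf 1(R\le r)]$ has order $1$, $\log r$ or $r^{d-\nu}$ when $d<\nu$, $d=\nu$ or $d>\nu$, respectively. Thus, for $r=r_{iv}\ge\kappa_0$,
$$\mathbf P(H_{iv})=\mathbf E[R^d\mathbf 1(R\le2r)]\;\mathbf E[R^{-d}\mathbf 1(R\ge3r)]\asymp\psi(r):=\begin{cases}r^{-\nu-d},&d<\nu,\\ r^{-2\nu}\log r,&d=\nu,\\ r^{-2\nu},&d>\nu.\end{cases}$$
Also $T(2r)^2\lesssim\psi(r)$. We take $\kappa_0$ so large that $\psi$ decreases on $[\kappa_0,\infty)$, and put
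$$\Sigma(\kappa)=n\sum_{j=1}^n\psi(\kappa j^{1/d}).$$
For $\kappa\ge\kappa_0$, this has order $n\psi(\kappa)$ if $d<2\nu$, order $n\kappa^{-2\nu}\log n$ if $d=2\nu$, and order $n^{2-2\nu/d}\kappa^{-2\nu}$ if $d>2\nu$. So, for $\kappa_n\ge\kappa_0$, we have $\Sigma(\kappa_n)\to0$ if and only if $\kappa_n/\lambda_{\rm in}\to\infty$. Next, $q\le k^*\asymp n$, and for $q\ge1$,
$$\Psi(\kappa)=\int_0^{k^*}T\big(\kappa\,(r_0\vee(s/q)^{1/d})\big)\,ds\asymp\kappa^{-\nu}\int_0^{k^*}\big(1\wedge(q/s)^{\nu/d}\big)\,ds\asymp\Big(\frac{\lambda_{\rm out}}\kappa\Big)^\nu.$$
Both risks are non-increasing in $\kappa$. It therefore suffices to show that, for all $\kappa$ above a constant,
$$\mathcal R^*(\kappa)\asymp\mathcal R^{\rm LSL}(\kappa)\asymp1\wedge\big(\Sigma(\kappa)+\Psi(\kappa)\big).\tag{12}$$

*Upper bound.* Let $\Delta(\boldsymbol\theta)\ge r_0\kappa$. By (8), the $j$-th nearest inlier to a feature $v$, other than $v$ itself, is at distance at least $\kappa j^{1/d}$. A given pair $(i,v)$ causes $\Omega_1$ with probability at most $T(2r_{iv})^2$, and $\Omega_2$ with probability at most $15^d\,\mathbf P(H_{iv})$. Since $|V|\le3n$,
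$$\mathbf P(\Omega_1)+\mathbf P(\Omega_2)\lesssim\sum_{v\in V}\ \sum_{i\in S^*\setminus\{v\}}\psi(r_{iv})\lesssim\Sigma(\kappa).$$
By (6) and (9), $\mathcal R^{\rm LSL}(15r_0\kappa)\lesssim\Sigma(\kappa)+\Psi(\kappa)$. Multiplying $\kappa$ by a constant does not change the order of the right-hand side, so the upper bound in (12) follows.

*Lower bound.* By Lemma 4, we only need $\mathcal R^*(\kappa)\gtrsim1\wedge\Sigma(\kappa)$. Form $\lfloor k^*/2\rfloor$ couples of inliers at distance $\kappa$, with different couples and all other features far apart. Choose one event $H_{iv}$ for each couple. These events are independent, so (1) and Lemmas 2 and 3 give $\mathcal R^*(\kappa)\gtrsim1\wedge n\psi(\kappa)$. This settles the case $d<2\nu$.

For $d\ge2\nu$, put $L=\lfloor(k^*)^{1/d}\rfloor$, which is at least 2 for large $n$. Let $L^d$ inliers fill the grid $\kappa[L]^d$, and spread the other features far apart. Put $t_{iv}=2^{-d}T(2r_{iv})$, so that $\mathbf P(J_{iv})=t_{iv}^2$. Let $N$ count the pairs $i<v$ in the grid for which $J_{iv}$ occurs.

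The $j$-th nearest neighbor of each grid point is at distance of order $\kappa j^{1/d}$. Hence $\sum_{v\ne i}t_{iv}^2\asymp\Sigma(\kappa)/n$ for every $i$, and $w:=\mathbf EN\asymp\Sigma(\kappa)$. The Cauchy–Schwarz inequality gives $\sum_{v\ne i}t_{iv}\lesssim\sqrt w$. Events with disjoint index pairs are independent, and $\mathbf P(J_{iv}\cap J_{iv'})\le t_{iv}^2t_{iv'}$ for $v\ne v'$. Therefore $\mathbf EN^2\lesssim w+w^{3/2}+w^2$, and
$$\mathbf P(N>0)\ge w^2/\mathbf EN^2\gtrsim1\wedge w.$$
Lemmas 2 and 3 complete the proof. □

If $q=o(n)$, the rate in Theorem 4 is $o(n^{1/\nu})$. The last result shows that this gain is lost if one uses squares. When both sets contain outliers, it is also lost if one insists on returning the true pairs only.

**Proposition 1** *Assume (U) and (10), let $k^*\ge2$, and let $\kappa$ exceed a sufficiently large constant.*

*(a) For every $k^*\le k\le n$, $\ \sup_{\Delta(\boldsymbol\theta)\ge\kappa}\mathcal R(\widehat\pi_k^{\rm LSS},\boldsymbol\theta)\gtrsim1\wedge k^*\kappa^{-\nu}$.*

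*(b) If $k^*<n$, then $\ \inf_{\widehat\pi}\sup_{\Delta(\boldsymbol\theta)\ge\kappa}\mathbf P_{\boldsymbol\theta}(\widehat\pi\ne\pi^*)\gtrsim1\wedge k^*\kappa^{-\nu}$, even when $k^*$ and $f$ are known.*

**Proof.** (a) Use the couples from the preceding proof. For a couple $(i,j)$, let $e$ be the unit vector in the direction of $X_j-X_i$. Exchanging partners lowers the sum of squares when $\langle e,X_j^\#-X_i^\#\rangle<0$. This happens if $\langle e,\xi_j^\#\rangle\le0$ and $\langle e,\xi_i^\#\rangle>\kappa$, an event with probability of order $\kappa^{-\nu}$. These events are independent for different couples, and (1) applies.

(b) Put $\theta_j=8\kappa je_1$ for $j\le k^*+1$. The features of both sets with indices above $k^*+1$ are fixed outliers, placed far apart. Draw $I$ uniformly from $[k^*+1]$. Let $\theta_j^\#=\theta_j$ for $j\in[k^*+1]\setminus\{I\}$, and let $\theta_I^\#-\theta_I$ be uniform on $B(4\kappa e_1,2\kappa)$. Then $\Delta\ge\kappa$, and recovering $\pi^*$ amounts to recovering $I$.

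The vector $Z_j=X_j^\#-\theta_j$ has density $f$ for $j\ne I$, and some density $h$ for $j=I$. On $B_0=B(4\kappa e_1,\kappa)$, we have $h\asymp\kappa^{-d}$. Since $f(x)=u_1\mathbf E[R^{-d}\mathbf 1(R\ge\|x\|)]$, relation (11) gives $f\asymp\kappa^{-\nu-d}$ on $B_0$.

Let $E$ be the event that $Z_I\in B_0$ and $Z_j\in B_0$ for some $j\ne I$. By (1), $\mathbf P(E)\gtrsim1\wedge k^*\kappa^{-\nu}$. The posterior probability of $I=j$ is proportional to $h(Z_j)/f(Z_j)$. On $E$, the true value thus has posterior probability at most $1-c$, for a constant $c>0$. An estimator with error probability $p$ is correct on a part of $E$ of probability at least $\mathbf P(E)-p$. So, with at least this probability, its posterior error is at least $c$. Hence $p\ge c(\mathbf P(E)-p)$, which proves the claim. □

## 7 Conclusion

In fixed dimension, one assignment problem with logarithmic costs finds all true pairs under the optimal separation, up to constants in the separation and the risk. This holds for every i.i.d. spherical unimodal noise, and the procedure needs neither the noise law nor the number of inliers. Under polynomial tails, with few outliers in each set, deciding which of the returned pairs are true is strictly harder than finding them.

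The proofs of Theorems 2–4 use the estimator only through Lemma 1. They therefore also cover the stable matching, which repeatedly joins the closest available pair and satisfies that lemma with constant 1. We do not know whether the exponential factor in Theorem 2 is necessary in the absence of outliers.
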